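\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Identifiability and Its Failure for Multi-Temperature\\
Drifting in the Companion-Elliptic Kernel Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drifting trains a one-step generator until a kernel field comparing the data with the model vanishes. Lee and Chun proved that for one Gaussian or Mat\'ern kernel, and in particular for the default Laplace kernel, a vanishing field identifies the data distribution. Implementations, however, add the fields of several temperatures, by default three. We show that the guarantee does not survive this addition. For every Mat\'ern kernel, every dimension, every choice of three or more temperatures, and all fixed positive weights, the summed field vanishes on the whole space for some pairs of positive densities that are arbitrarily far apart and arbitrarily close to being mutually singular. The cause is a feedback loop among three temperatures, made possible by the exponential tail of the kernel. The Gaussian kernel behaves differently. Two temperatures always identify arbitrary Borel probability measures, and any finite number do so under a rational independence condition that holds for almost all weights and cannot be dropped. With three or more temperatures and generic weights, the Gaussian is therefore the only scalar companion-elliptic kernel that identifies the data.
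\end{abstract}

\section{Introduction}

\subsection{Multi-temperature drifting}

\noindent The drifting scheme of Deng et al.~\cite{deng} fits the output law $q$ of a one-step generator to a data law $p$ on $\R^d$. For a positive kernel $\kappa$ and a probability measure $r$, put
\[
u_r^\kappa:=\kappa*r,\qquad
a_r^\kappa(x):=\frac1{u_r^\kappa(x)}\int y\,\kappa(x-y)\,r(dy),\qquad
V^\kappa_{p,q}:=a_p^\kappa-a_q^\kappa .
\]
A training step regresses each generated point $x$ on the frozen target $x+V^\kappa_{p,q}(x)$. The default kernel is $e^{-\norm z/\tau}$, and $\tau$ is called the temperature.

The method is seldom run at a single temperature. Its default configuration adds the fields of $\tau\in\{0.02,0.05,0.2\}$, and later applications keep this choice \cite{deng,symdrift,reladrift}. We therefore study
\begin{equation}\label{eq:V}
V_{p,q}:=\sum_{j=1}^m\omega_jV^{\kappa_j}_{p,q},\qquad
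\kappa_j(z):=\tau_j^{-d}\kappa(z/\tau_j),
\end{equation}
with temperatures $0<\tau_1<\dots<\tau_m$ and weights $\omega_j>0$. The gradient of the regression loss is linear in the field, so adding one loss per temperature produces the same update. If $V_{p,q}\equiv0$, then $q$ is stationary for population training, whatever the architecture.

\subsection{Problem formulation and main results}

\noindent Lee and Chun \cite{leechun} introduced the companion-elliptic kernels and showed that the scalar ones are the Gaussian and Mat\'ern kernels. For these they proved that $V^\kappa_{p,q}\equiv0$ forces $p=q$. Their theorem does not exclude cancellation among the terms of \eqref{eq:V}, which leads to three questions.
\begin{enumerate}[label=(Q\arabic*)]
\item \emph{Identifiability.} For the Laplace kernel, does the vanishing of the summed field imply $p=q$?
\item \emph{Size of the error.} If not, must $q$ at least be close to $p$?
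\item \emph{Kernel selection.} Which companion-elliptic kernels remain identifying when temperatures are added?
\end{enumerate}

\noindent Our main result, Theorem~\ref{thm:main}, answers (Q1) and (Q2) negatively as soon as $m\ge3$. For every Mat\'ern kernel, in every dimension, and for all temperatures and weights, it gives constants $c,C>0$ and positive densities $p_N,q_N$, $N\ge1$, with
\[
V_{p_N,q_N}\equiv0,\qquad p_N(\norm x>r)\le Ce^{-cr},\qquad q_N(\norm x\le cN)\le Ce^{-cN}.
\]
The data stay near the origin and the model moves to infinity, yet the field is exactly zero at every point. For (Q3), the Gaussian kernel identifies all Borel probability measures if $m\le2$, and for every $m$ if the numbers $\omega_j\tau_j^2$ are linearly independent over $\mathbb Q$ (Theorem~\ref{thm:gauss}). This arithmetic hypothesis cannot simply be removed (Proposition~\ref{prop:resonance}).

As in \cite{leechun}, the results concern population fields. Our weights are arbitrary but fixed. Implementations also normalize affinities within a batch and rescale each field by its current root mean square, and we do not model these steps. We do not settle the case of exactly two Mat\'ern temperatures.

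\subsection{Related work}

\noindent At one Gaussian temperature the field is a difference of smoothed scores, and identifiability follows \cite{lai,turan}. Kazanskii et al.~\cite{kazanskii} need the field only on an open set, and they point out that their proof does not cover mixtures of bandwidths. The closest work is \cite{leechun}, whose companion potential we use throughout. Its non-identifiable examples require $\widehat\kappa$ to vanish on an open set, and its mass-escape example has a field that is only locally small. Here every summand is identifying and the sum vanishes exactly. Other single-kernel results change the normalization or the displacement \cite{esteban,franz}.

St\'ephanovitch and Aamari \cite{multihead} average Gaussian fields over a continuum of scales and prove exponential convergence near uniform and Gaussian reference laws. They note that the finite-scale version does not inherit this guarantee. Zhu et al.~\cite{zhu} relate multi-bandwidth drifting to distribution matching distillation. We know of no earlier theorem deciding the global identifiability of \eqref{eq:V}.

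Several of our tools are classical. The energy estimate is in the spirit of Friedrichs' positive systems \cite{friedrichs}, and the uniform estimate by recentering is a standard device in gluing constructions. Our use of Hadamard factorization follows the proof of Cram\'er's decomposition theorem \cite{cramer}.

\section{Notation and preliminary facts}

\noindent We write $\br z:=1+|z|$, and $f\asymp g$ means $cg\le f\le Cg$. All constants may depend on $d$, the kernel, the temperatures, and the weights. $C_b^k$ is the space of functions with bounded continuous derivatives up to order $k$, normed by $\sup_x\sum_{|\iota|\le k}|\partial^\iota f(x)|$. We use the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em]
\item For $s>0$, the function $(1+\norm\xi^2)^{-s}$ is the Fourier transform of a positive probability density $G_s$, and $\int e^{a\cdot z}G_s(z)\,dz=(1-\norm a^2)^{-s}$ for $\norm a<1$. The gradient $\nabla G_1$ has exponential moments of all orders less than $1$. Up to scaling, the Mat\'ern kernels are the $G_\beta$ with $\beta>d/2$. The Laplace kernel has $\beta=(d+1)/2$.
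\item Let $\kappa=G_\beta$, let $\eta_j:=\tau_j^{-d}G_{\beta+1}(\cdot/\tau_j)$, and put $\Psi_j:=\eta_j*r$. The companion identities \cite{leechun} state that
\[
u_r^{\kappa_j}=(I-\tau_j^2\Delta)\Psi_j,\qquad
a_r^{\kappa_j}(x)-x=2\beta\tau_j^2\,\nabla\Psi_j(x)/u_r^{\kappa_j}(x).
\]
\item For $s>0$, Kummer's function $\mathsf M(x):={}_1F_1(1-s;2;-x)=e^{-x}{}_1F_1(1+s;2;x)$ satisfies $\mathsf M\asymp\br x^{s-1}$ and $|\mathsf M'|\le C\mathsf M$ on $[0,\infty)$ \cite[\S\S13.2, 13.3, 13.7]{dlmf}.
\item (Schauder) A continuous map of a nonempty closed convex subset of a locally convex space into a compact subset of itself has a fixed point.
\item (Hadamard) If two nonzero entire functions of order at most $2$ have the same zeros, counted with multiplicity, then their ratio is the exponential of a polynomial of degree at most $2$.
\end{enumerate}

\section{Failure of identifiability for Mat\'ern kernels}

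\noindent In this section $\kappa=G_\beta$ and $m\ge3$. After a dilation we may assume $\tau_1=1$, and we put $\lambda_j:=1/\tau_j$. Section~\ref{sec:reduction} expresses all $m$ fields through one potential. Section~\ref{sec:planar} builds a profile on the line at which the linearized field has a feedback loop of adjustable strength. Section~\ref{sec:gluing} places many copies of this profile on concentric shells and solves the nonlinear equation exactly.

\subsection{Reduction to a single potential}\label{sec:reduction}

\begin{lemma}[Transfer kernels]\label{lem:transfer}
Let $s>0$ and $0<\lambda<1$. Then $\bigl((1+\norm\xi^2)/(1+\lambda^{-2}\norm\xi^2)\bigr)^s$ is the Fourier transform of a probability measure $\lambda^{2s}\delta_0+f(z)\,dz$. The distributions $f,\nabla f,\Delta f$ are finite measures with exponential moments of all orders less than $\lambda$. In dimension one, $f$ is even and Lipschitz, $f\asymp\br z^{s-1}e^{-\lambda|z|}$, and $|f'|\le Cf$.
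\end{lemma}

\begin{proof}
The multiplier equals $\lambda^{2s}\bigl(1-(1-\lambda^2)/(1+\norm\xi^2)\bigr)^{-s}$. Hence
\[
f=\lambda^{2s}\sum_{n\ge1}\binom{s+n-1}{n}(1-\lambda^2)^nG_n .
\]
By (F1), $f$ is the convolution of $G_1$ with a positive measure having the stated moments. The first claims follow, since $\Delta G_1=G_1-\delta_0$.

In dimension one put $a:=1-\lambda$. The multiplier is $\lambda^{2s}|(1+a/(\lambda+i\xi))^s|^2$. Termwise Laplace transformation and analytic continuation show that $(1+a/(\lambda+i\xi))^s$ is the transform of $\delta_0+g$, where $g(z)=sa\,e^{-\lambda z}\mathsf M(az)\mathbf 1_{z>0}$. Thus $\lambda^{-2s}f(z)=g(|z|)+\int_0^\infty g(|z|+y)g(y)\,dy$, and (F3) gives the remaining claims.
\end{proof}

For $\lambda=\lambda_j$, denote the measures with $s=\beta$ and $s=\beta+1$ by
\[
\sigma_j=\lambda_j^{2\beta}\delta_0+f_j,\qquad
\sigma_j^+=\zeta_j\delta_0+f_j^+,\qquad \zeta_j:=\lambda_j^{2\beta+2}.
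\]
For $j=1$ both are $\delta_0$. Write the finest companion potential as $\Psi_1=\Psi=e^\Phi$, and abbreviate $u_j=u_r^{\kappa_j}$ and $a_j=a_r^{\kappa_j}$. Comparing Fourier multipliers in (F2) gives
\begin{equation}\label{eq:transfer}
\begin{gathered}
u_1=(1-\norm{\nabla\Phi}^2-\Delta\Phi)\Psi,\qquad \Psi_j=\sigma_j^+*\Psi,\qquad u_j=(I-\tau_j^2\Delta)\Psi_j=\sigma_j*u_1,\\
a_j=x+2\beta\tau_j^2\frac{\nabla\Psi_j}{u_j}=\frac{\sigma_j*(u_1a_1)}{u_j}.
\end{gathered}
\end{equation}
These are identities between kernels with exponential moments. We may therefore also use them, as definitions, for the nonintegrable potentials below. These all have $u_1/\Psi\ge c>0$, and hence $u_j/\Psi\ge\lambda_j^{2\beta}c$. If $\Phi$ depends on one coordinate only, the formulas reduce to their one-dimensional versions with the same $\beta$.

Set $\mathcal A[\Phi]:=\sum_j\omega_j(a_j-x)$. Our goal is to solve $\mathcal A[\Phi+R]=\mathcal A[\Phi]$ with $R$ far from constant. Separating the atom of $\sigma_j^+$ gives
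\begin{equation}\label{eq:structure}
\begin{aligned}
\nabla\Psi_j/\Psi&=\zeta_j\nabla\Phi+\int e^{\Phi(x-z)-\Phi(x)}\,\nabla f_j^+(dz),\\
u_j/\Psi&=-\tau_j^2\zeta_j(\norm{\nabla\Phi}^2+\Delta\Phi)+\int e^{\Phi(x-z)-\Phi(x)}\,(\sigma_j^+-\tau_j^2\Delta f_j^+)(dz).
\end{aligned}
\end{equation}
Let $\mathcal I[\Phi]$ be the list of these integrals. Then $\mathcal A[\Phi]=\mathsf F(\nabla\Phi,\Delta\Phi,\mathcal I[\Phi])$ for a rational function $\mathsf F$. Its partial derivatives in the first two arguments are
\begin{equation}\label{eq:AB}
\begin{gathered}
A=\sum_j\omega_j\zeta_j(\alpha_jI+2b_j\otimes\nabla\Phi),\qquad B=\sum_j\omega_j\zeta_jb_j,\\
\text{where}\qquad \alpha_j:=2\beta\tau_j^2\frac{\Psi}{u_j},\qquad b_j:=2\beta\tau_j^4\frac{\Psi\nabla\Psi_j}{u_j^2}.
\end{gathered}
\end{equation}

\subsection{A feedback loop on the line}\label{sec:planar}

\noindent The profile consists of two plateaus separated by a trench of length $L$, with a small bump inside the trench. For $\theta>0$ set
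\begin{gather*}
x_j:=L\Bigl(\frac12-\frac{\lambda_m}{4\lambda_j}\Bigr)\quad(2\le j\le m),\qquad
y_0:=0,\quad y_1:=\frac{x_2+x_3}2,\quad y_2:=L,\\
H_0:=0,\qquad H_1:=-\lambda_2y_1+\log(\theta/L^2),\qquad H_2:=\lambda_mL/2,\\
\bar\phi(x):=\max\bigl\{-\mu_*x_+,\ H_1-\mu_*|x-y_1|,\ H_2-\mu_*(L-x)_+\bigr\},
\end{gather*}
where $\mu_*\in(\lambda_2,1)$. For large $L$, the function $\bar\phi$ has two strict local minima,
\[
z_1=\frac{\mu_*+\lambda_2}{2\mu_*}y_1+O(\log L),\qquad
z_2=x_2+\frac{\mu_*-\lambda_2}{2\mu_*}(y_1+L-2x_2)+O(\log L).
\]
We fix $\mu_*$ so close to $\lambda_2$ that
\[
0<x_m<\dots<x_3<z_1<y_1<x_2<z_2<L,
\]
with all gaps at least $cL$. Let $\phi=\phi_\theta$ be $\bar\phi$ mollified at scale $\ell$ by a fixed even smooth density that is positive exactly on $(-1,1)$. Put $\Psi=e^\phi$ and $\mu:=\phi'$. Then $|\mu|\le\mu_*$ and $|\mu^{(i)}|\le C_i\ell^{-i}$.

We first fix a large $\ell$, and then let $L\to\infty$ with $\theta$ in a compact subinterval of $(0,\infty)$. The symbols $O$ and $o$ refer to this limit and are uniform on the interval. Constants in $\asymp$ may depend on $\ell$ but not on the interval.

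The following picture motivates the design. At temperature $\tau_j$, $j\ge2$, the barycenter switches from the left plateau to the right one at $x_j$. Raise the right plateau slightly. Then $a_3$ increases near $x_3$, and the finest field cancels this by tilting the density downward there. This lowers the bump at $y_1$. Because the kernel has an exponential tail, the second temperature sees the bump along the whole interval $(y_1,x_2)$, so $a_2$ decreases on that interval. The finest field cancels this by an upward tilt, which raises the right plateau again. The parameter $\theta$ sets the gain of this loop.

To make this precise, let $T_j\gamma$ be the derivative of $a_j$ at $\phi$ in the direction $R$, where $\gamma=R'$. By \eqref{eq:structure} and \eqref{eq:AB},
\begin{equation}\label{eq:T}
T_j\gamma(x)=\zeta_j\bigl[b_j\gamma'+(\alpha_j+2\mu b_j)\gamma\bigr](x)+\int K_j(x,t)\gamma(t)\,dt
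\end{equation}
for some kernel $K_j$. For $j=1$, with $D_1:=1-\mu^2-\mu'$,
\begin{equation}\label{eq:fine}
K_1=0,\qquad \alpha_1=2\beta/D_1\ge\beta,\qquad b_1=2\beta\mu/D_1^2,\qquad |b_1'|\le C/\ell .
\end{equation}
Split the line into $J:=(\sqrt L,L-\sqrt L)$ and $S:=\R\setminus J$. Let $W_0$ be the continuous function that equals $1$ on $J$ and is proportional to $\Psi$ on each component of $S$. For $T\ge2L$ put
\[
h:=1+L^{-1/2}\dist(\cdot,\{x_2,\dots,x_m\}),\qquad W:=W_0\,h\,\min\{1,e^{(T-|x|)/L}\}.
\]
Finally, let $\Lambda_i(\gamma):=\int_0^{y_i}\gamma$ for $i=1,2$. The next two lemmas describe the coarse temperatures on $S$ and on $J$.

\begin{lemma}[The plateaus]\label{lem:plateau}
There is $c_0>0$ with the following property. Given $\vartheta>0$, take $\ell$ large, independently of $\theta$, and then $L$ large. For $j\ge2$ we have $\mu b_j\ge-\vartheta$, $|b_j'|\le\vartheta$, and $\alpha_j+|b_j|=O(1)$ on $S$. Moreover, with $\Theta_j:=(\alpha_j+\mu b_j)_+^{1/2}$, for $x\in S$ and $t\in\R$ the kernel $W_0(x)K_j(x,t)/W_0(t)$ differs from
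\begin{equation}\label{eq:model-kernel}
\mathbf 1_S(t)\Bigl[\Theta_j(x)\Theta_j(t)f_j^+(x-t)+\frac{b_j(x)+b_j(t)}2\,(f_j^+)'(x-t)\Bigr]
\end{equation}
by at most $\vartheta e^{-c_0|x-t|}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:plateau}.
\end{proof}

\begin{lemma}[The trench]\label{lem:trench}
For $j\ge2$ we have $\alpha_j+|b_j|+|b_j'|=O(L^{-1/2})$ on $J$. There are $F_1,F_2\in C_c^\infty(J)$, depending continuously on $\theta$, such that for $\gamma\in C_b^1(\R)$
\[
\sum_{j\ge2}\omega_j(T_j\gamma-\zeta_jb_j\gamma')=\Lambda_1(\gamma)F_1+L\Lambda_2(\gamma)F_2+E\gamma\qquad\text{on }J,
\]
where $\norm{hE\gamma}_{L^2(J)}\le O(L^{-1/2})\norm{W\gamma}_{L^2}$ uniformly in $T$. Furthermore $\norm{hF_i}_{L^2}=O(1)$, and
\begin{equation}\label{eq:masses}
\int_0^{y_1}F_1=o(1),\qquad \int_0^LF_1\asymp\theta,\qquad \int_0^{y_1}F_2\asymp1,\qquad \int_0^LF_2\asymp1 .
\end{equation}
\end{lemma}

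\begin{proof}
See Appendix~\ref{app:trench}.
\end{proof}

Removing the two feedback terms from the linearized field leaves
\[
\mathcal L_0\gamma:=\sum_j\omega_jT_j\gamma-\Lambda_1(\gamma)F_1-L\Lambda_2(\gamma)F_2 .
\]
This operator is coercive, and its response to $F_1$ and $F_2$ can be computed.

\begin{proposition}[Response of the planar profile]\label{prop:planar}
Given $\vartheta_0>0$, for every sufficiently large $\ell$ there are $L>1$ and intervals $[s_-,s_+]$, $[\theta_-,\theta_+]$ in $(0,\infty)$ such that the following hold for all $s,\theta$ in these intervals.
\begin{enumerate}[label=(\roman*)]
\item $A\ge\omega_1\beta/2$ and $|B'|\le\vartheta_0$ on $\R$.
\item If $0\le t\le1$, $\gamma\in C_b^1(\R)$, and $(1-t)\gamma+t\mathcal L_0\gamma=0$, then $\gamma=0$.
\item If $\gamma\in C_b^1(\R)$ and $\mathcal L_0\gamma=sF_1-F_2$, then $\int_{\R\setminus[0,L]}|\gamma|\le1/(4L)$, and
\begin{equation}\label{eq:signs}
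s_-<-\Lambda_1(\gamma)<s_+,\qquad
\Lambda_2(\gamma)<0\ \text{ if }\theta=\theta_-,\qquad
\Lambda_2(\gamma)>1\ \text{ if }\theta=\theta_+ .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{eq:fine} and the two lemmas.

\emph{Coercivity.} Let $\gamma\in C_b^1$ and $g:=W\gamma\in H^1(\R)$. Integration by parts gives
\[
\int W^2\gamma B\gamma'=-\int\bigl(B'/2+B(\log W)'\bigr)g^2,\qquad (\log W)'=\mu\mathbf 1_S+O(L^{-1/2}).
\]
We now collect the terms of $\int W^2\gamma\,\mathcal L_0\gamma$ up to an error $(C\vartheta+C/\ell+o(1))\norm g_{L^2}^2$, with $C$ independent of $\ell$.

The finest temperature contributes at least $\omega_1\beta\norm g_{L^2}^2$, because $\mu b_1\ge0$. On $J$ we have $W=h$, and the other temperatures contribute only to the error, by Lemma~\ref{lem:trench}. On $S$, the local part of $T_j$ contributes $\omega_j\zeta_j\int_S\Theta_j^2g^2$. In the integral part we may replace $W(x)/W(t)$ by $W_0(x)/W_0(t)$, since $\log(W/W_0)$ is $2L^{-1/2}$-Lipschitz. By Young's inequality we may then replace the kernel by \eqref{eq:model-kernel}. The second term of \eqref{eq:model-kernel} is antisymmetric on $S\times S$ and drops out. With $g_j:=\Theta_jg\mathbf 1_S$, what remains of temperature $j$ is
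\[
\omega_j\int g_j\,(\sigma_j^+*g_j)\ge0,
\]
because $\sigma_j^+$ has a positive Fourier transform. For small $\vartheta$ and large $\ell$ and $L$ we obtain
\begin{equation}\label{eq:coercive}
\int W^2\gamma\,\mathcal L_0\gamma\ge\frac{\omega_1\beta}2\norm{W\gamma}_{L^2}^2 .
\end{equation}
This proves (ii).

\emph{The response.} Let $\mathcal L_0\gamma=sF_1-F_2$ with $s$ in a bounded set. Letting $T\to\infty$ in \eqref{eq:coercive} gives $\norm{W_0h\gamma}_{L^2}=O(1)$. Since $\norm{1/h}_{L^2(\R)}=O(L^{1/4})$, the Cauchy--Schwarz inequality yields
\[
\norm\gamma_{L^1}=O(L^{1/4}),\qquad \norm{E\gamma}_{L^1(J)}=O(L^{-1/4}),\qquad
\int_{\R\setminus[0,L]}|\gamma|=O(L^{1/4}e^{-\mu_*\sqrt L}).
\]
Let $X$ be the set of points of $[0,L]$ within $2\sqrt L$ of $\{0,z_1,y_1,z_2,L\}$. There $h\ge c\sqrt L$, so $\int_X(|\gamma|+|F_1|+|F_2|)=O(L^{-1/4})$. On $J$ the equation reads
\[
\omega_1(\alpha_1+2\mu b_1)\gamma+B\gamma'+E\gamma=sF_1-F_2 .
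\]
On $J\setminus X$ we have $\mu=\pm\mu_*$. There the first coefficient is the constant $A_*:=2\beta\omega_1(1+\mu_*^2)/(1-\mu_*^2)^2$, and $B'=O(L^{-1/2})$. Integrate against a $1$-Lipschitz function with values in $[0,1]$ that is supported in $J$ and equals $\mathbf 1_{[0,y_i]}$ off $X$. After integrating the term $B\gamma'$ by parts, the preceding bounds give
\[
A_*\Lambda_i(\gamma)=\int_0^{y_i}(sF_1-F_2)+O(L^{-1/4}),\qquad i=1,2 .
\]
By \eqref{eq:masses}, there are $c,C>0$, independent of the ranges of $s$ and $\theta$, such that for large $L$
\[
c\le-\Lambda_1(\gamma)\le C,\qquad cs\theta-C\le\Lambda_2(\gamma)\le Cs\theta-c .
\]
Choose $s_-=c/2$ and $s_+=2C$, then $\theta_-$ small and $\theta_+$ large, and finally $L$ large.
\end{proof}

\subsection{Exact equilibria in every dimension}\label{sec:gluing}

\noindent Fix an even integer $k>2\beta+2$, so that $k\ge4$. Apply Proposition~\ref{prop:planar} with $\vartheta_0$ small in terms of $d$, $k$, and $\omega_1\beta$, and with $\ell$ large. From now on $\ell$ and $L$ are fixed, and constants may depend on them. No constant will depend on the number $N$ of shells.

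For a large spacing $\rho$, a small amplitude $\eps>0$, and parameters $(s_n,\theta_n)\in[s_-,s_+]\times[\theta_-,\theta_+]$, set
\begin{equation}\label{eq:Phi}
\Phi(x):=\sum_{n=1}^N\phi_{\theta_n}(\norm x-n\rho)-\Bigl(H_2+\frac\eps{4L}\Bigr)\sqrt{1+\norm x^2/\rho^2}.
\end{equation}
Let $\Sigma$ be the union of the shells $\{n\rho\le\norm x\le n\rho+L\}$. A \emph{radial field} is a gradient $\gamma=\nabla R$ with $R$ radial and $R(0)=0$. We also write $R$ as a function of the radius. Define
\begin{gather*}
\Lambda_i^n(\gamma):=R(n\rho+y_i)-R(n\rho),\qquad F_i^n(x):=F_i(\norm x-n\rho)\,x/\norm x\quad(\text{with }\theta=\theta_n),\\
\mathcal M(\gamma):=\mathcal A[\Phi+R]-\mathcal A[\Phi]-\sum_n\bigl(\Lambda_1^n(\gamma)F_1^n+L\Lambda_2^n(\gamma)F_2^n\bigr).
\end{gather*}
The map $\mathcal M$ loses a derivative and the domain is not compact, so we regularize. Fix a radial $\chi_0\in C_c^\infty(\R^d;[0,1])$ equal to $1$ on the unit ball. With $\chi(x):=t\chi_0(\varsigma x)$, consider
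\begin{equation}\label{eq:regularized}
-\varsigma\Delta\gamma+(1-\chi)\gamma+\chi\mathcal M(\gamma)=\eps\chi\sum_n(s_nF_1^n-F_2^n).
\end{equation}
A \emph{$\delta$-solution} is a radial field with $\norm\gamma_{C^k}\le\delta$ that solves \eqref{eq:regularized} for some $N$, $(s_n,\theta_n)$, $t\in[0,1]$, and $\eps,\varsigma,1/\rho\in(0,\delta]$. For small $\delta$ it is smooth, by elliptic regularity.

\begin{lemma}[Uniform estimates]\label{lem:uniform}
There are $\delta_0,C_0>0$ such that every $\delta_0$-solution satisfies
\begin{equation}\label{eq:uniform}
\sum_{|\iota|\le k}|\partial^\iota\gamma(x)|\le C_0\,\eps\,e^{-\delta_0\dist(x,\Sigma)}.
\end{equation}
There is also $\delta_1>0$ with the following property. If in addition $t=1$, $\max\{\eps,1/\rho\}\le\delta_1$, and $\varsigma\le1/((N+1)\rho)$, then for each $n$ the numbers $\Lambda_i^n(\gamma)/\eps$ satisfy \eqref{eq:signs} with $\theta=\theta_n$, and
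\begin{equation}\label{eq:leak}
\int_{[-\rho/2,\rho/2]\setminus[0,L]}|R'(n\rho+r)|\,dr\le\frac\eps{2L}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: recentering.} Take $\delta$-solutions with $\delta\to0$, and points $x_\delta$ on the ray through a fixed unit vector $\mathbf e$. Translate $x_\delta$ to the origin and pass to a subsequence. Then $\chi$ tends locally to a constant, again denoted $t$. If $\dist(x_\delta,\Sigma)\to\infty$, then $\Phi-\Phi(x_\delta)\to0$ locally with all derivatives; we call this the flat case. Otherwise the limit is $\phi_\theta(x\cdot\mathbf e)$, up to a translation and a constant; we call this the planar case.

We have $|\Phi(x)-\Phi(y)|\le C+C\delta\norm{x-y}$ and $\norm\gamma_{C^k}\le\delta$. By dominated convergence, $\mathcal I[\Phi+t'R]$ and its derivatives up to order $k$ are bounded and converge to those of the limit, uniformly in $t'\in[0,1]$. In the flat case $A\ge\omega_1\beta I$ and $B=0$. In the planar case $A$ is diagonal, its tangential entries are at least $\omega_1\beta$, and Proposition~\ref{prop:planar}(i) applies. The points $x_\delta$ were arbitrary. Hence, for small $\delta$, the coefficients \eqref{eq:AB} at $\Phi+R$ satisfy
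\begin{equation}\label{eq:coefficients}
A\ge\tfrac13\omega_1\beta I,\qquad |B|\le C,\qquad |\nabla(\chi B)|\le2\vartheta_0\qquad\text{on }\R^d .
\end{equation}

Suppose further that, for some numbers $M_\delta$, the translated fields $\gamma/M_\delta$ and their derivatives up to order $k$ are bounded by $Ce^{\delta\norm x}$, and that $\eps/M_\delta\to\eps_\infty<\infty$. A subsequence converges in $C^{k-1}_{\rm loc}$ to some $\gamma_\infty\in C_b^{k-1}$. Write $\mathcal A[\Phi+R]-\mathcal A[\Phi]$ as the integral of its derivative along the segment and pass to the limit in \eqref{eq:regularized}. In the flat case,
\begin{equation}\label{eq:flat}
(1-t)\gamma_\infty+2\beta t\sum_j\omega_j\tau_j^2\,\sigma_j^+*\gamma_\infty=0 .
\end{equation}
In the planar case $\norm{x_\delta}\to\infty$, so $\gamma_\infty$ is $\mathbf e$ times a function of $x\cdot\mathbf e$, and
\begin{equation}\label{eq:planar-limit}
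(1-t)\gamma_\infty+t\mathcal L_0\gamma_\infty=t\eps_\infty(sF_1-F_2).
\end{equation}

\emph{Step 2: derivatives of top order.} Let $w:=\min\{e^{\delta\dist(\cdot,\Sigma)},T'\}$ with $T'\ge1$, and put $\norm\gamma_{i,w}:=\sup w\sum_{|\iota|\le i}|\partial^\iota\gamma|$. Apply $\partial^\iota$, $|\iota|=k$, to \eqref{eq:regularized}. Derivatives of order $k$ of $\mathcal I[\Phi+R]$ contain only $k-1$ derivatives of $\gamma$. Hence the terms of $\partial^\iota(\chi\mathcal M(\gamma))$ with at least $k$ derivatives of $\gamma$ are
\[
\chi B\,\partial^\iota(\nabla\cdot\gamma)+\sum_l\iota_l\,\partial_l(\chi B)\,\partial^{\iota-\mathbf e_l}(\nabla\cdot\gamma)+\chi A\,\partial^\iota\gamma .
\]
The remaining terms vanish at $\gamma=0$. By the mean value theorem and the exponential moments in Lemma~\ref{lem:transfer}, they are bounded by $C\norm\gamma_{k-1,w}/w$.

Let $Y:=(\partial^\iota\gamma)_{|\iota|=k}$. A radial field satisfies $x\,\nabla\cdot\gamma=(x\cdot\nabla)\gamma+(d-1)\gamma$. Therefore $x\,\partial^\iota(\nabla\cdot\gamma)$ and $(x\cdot\nabla)\partial^\iota\gamma$ differ by at most $C_{d,k}|Y|$. By radial symmetry and \eqref{eq:coefficients}, $\chi B$ is $x$ times a scalar of modulus at most $2\vartheta_0$. The choice of $\vartheta_0$ now gives a system
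\[
-\varsigma\Delta Y+\chi B\cdot\nabla Y+\mathsf AY=\mathsf f,\qquad
Y\cdot\mathsf AY\ge c|Y|^2,\qquad w|\mathsf f|\le C(\norm\gamma_{k-1,w}+\eps).
\]
Fix $x_0$ and consider a positive maximum of $|Y|\exp(-c_1\sqrt{1+\norm{x-x_0}^2})$. At that point, the component of the left side in the direction of $Y$ is at least $(c-Cc_1)|Y|$. For a small fixed $c_1$ this yields $|Y(x_0)|\le C\sup_xe^{-c_1\norm{x-x_0}}|\mathsf f(x)|$. If $\delta\le c_1$, we conclude that $\norm\gamma_{k,w}\le C(\norm\gamma_{k-1,w}+\eps)$. Interpolation on unit balls then gives
\begin{equation}\label{eq:garding}
\norm\gamma_{k,w}\le C(\norm\gamma_{0,w}+\eps).
\end{equation}

\emph{Step 3: conclusion.} If no $\delta_0,C_0$ exist, there are $\delta$-solutions with $\delta\to0$, and levels $T'$, such that $\norm\gamma_{k,w}/\eps\to\infty$. By \eqref{eq:garding}, we can choose $x_\delta$ with $w(x_\delta)|\gamma(x_\delta)|\ge c\norm\gamma_{k,w}$. Put $M_\delta:=|\gamma(x_\delta)|$. The translated fields $\gamma/M_\delta$ obey the bounds of Step 1, and $|\gamma_\infty(0)|=1$. In the planar case $w(x_\delta)$ is bounded, so $\eps_\infty=0$, and \eqref{eq:planar-limit} contradicts Proposition~\ref{prop:planar}(ii). In the flat case the forcing eventually vanishes on every compact set, so \eqref{eq:flat} holds whatever the size of $\eps/M_\delta$. Its Fourier multiplier is smooth and bounded below, with bounded derivatives, which forces $\gamma_\infty=0$. This proves \eqref{eq:uniform}.

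If no $\delta_1$ exists, take a violating sequence with $\eps,1/\rho\to0$. By \eqref{eq:uniform}, Step 1 applies at the offending shell with $M_\delta=\eps$ and $t=1$. The limit solves $\mathcal L_0\gamma_\infty=sF_1-F_2$. The integral in \eqref{eq:leak}, divided by $\eps$, converges to $\int_{\R\setminus[0,L]}|\gamma_\infty|$ by \eqref{eq:uniform} and dominated convergence. This contradicts Proposition~\ref{prop:planar}(iii).
\end{proof}

We can now close the loop on all shells simultaneously.

\begin{theorem}[Failure of identifiability for three or more Mat\'ern temperatures]\label{thm:main}
Let $d\ge1$, let $\kappa$ be a Mat\'ern kernel, and let $m\ge3$. For all temperatures $\tau_1<\dots<\tau_m$ and all weights $\omega_j>0$, there are $c,C>0$ and radial probability measures $p_N,q_N$, $N\ge1$, with continuous positive densities, such that $V_{p_N,q_N}\equiv0$ on $\R^d$ and
\[
p_N(\norm x>r)\le Ce^{-cr}\quad(r>0),\qquad q_N(\norm x\le cN)\le Ce^{-cN}.
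\]
In particular, the total variation distance between $p_N$ and $q_N$ tends to $1$, and their Wasserstein distance tends to infinity.
\end{theorem}

\begin{proof}
Fix $\eps$ and $1/\rho$ small, independently of $N$. In particular, we take both at most $\min\{\delta_0,\delta_1\}$, with $C_0\eps<\delta_0$.

\emph{Step 1: solving the equation.} Let $\varsigma\le1/((N+1)\rho)$. Consider the set of triples $(\gamma,(s_n),(\theta_n))$ with $\gamma$ radial, $\norm\gamma_{C^k}\le\delta_0$, and $s_n,\theta_n$ in their intervals. Define
\begin{gather*}
\tilde\gamma:=(I-\varsigma\Delta)^{-1}\Bigl[\chi_0(\varsigma\,\cdot)\Bigl(\gamma-\mathcal M(\gamma)+\eps\sum_n(s_nF_1^n-F_2^n)\Bigr)\Bigr],\\
\tilde s_n:=-\Lambda_1^n(\gamma)/\eps,\qquad \tilde\theta_n:=\theta_n+1-L\Lambda_2^n(\gamma)/\eps .
\end{gather*}
Rescale $\tilde\gamma$ into the ball if it lies outside, and project $\tilde s_n,\tilde\theta_n$ onto their intervals. The resulting map is continuous. It is also compact. Indeed, the bracket is bounded in $C^{k-1}$ and has fixed compact support, so $\tilde\gamma$ is bounded in $C^{k,1/2}$ and decays uniformly at infinity together with its derivatives. By (F4) there is a fixed point.

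The fixed point satisfies $\gamma=t\tilde\gamma$ for some $t\in(0,1]$, which is \eqref{eq:regularized}. By \eqref{eq:uniform}, $\norm\gamma_{C^k}<\delta_0$, so no rescaling took place and $t=1$. The second part of Lemma~\ref{lem:uniform} shows that $\tilde s_n\in(s_-,s_+)$. It also shows that $\tilde\theta_n>\theta_n$ if $\theta_n=\theta_-$, and that $\tilde\theta_n<\theta_n$ if $\theta_n=\theta_+$. Thus no projection took place either, and
\begin{equation}\label{eq:closed}
\Lambda_1^n(\gamma)=-\eps s_n,\qquad L\Lambda_2^n(\gamma)=\eps\qquad(1\le n\le N).
\end{equation}
All terms containing $F_i^n$ now cancel in \eqref{eq:regularized}. Let $\varsigma\to0$ along a subsequence on which the parameters converge and $\gamma$ converges in $C^{k-1}_{\rm loc}$. The limit satisfies
\begin{equation}\label{eq:exact}
\mathcal A[\Phi+R]=\mathcal A[\Phi]\qquad\text{on }\R^d .
\end{equation}
It also satisfies \eqref{eq:leak} and \eqref{eq:closed}, and \eqref{eq:uniform} up to order $k-1$. In particular $R\in C_b^k$.

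\emph{Step 2: recovering the measures.} From \eqref{eq:Phi},
\begin{equation}\label{eq:envelope}
\Bigl|\Phi(x)+\frac{\eps\norm x}{4L\rho}+H_2\Bigl(\frac{\norm x}\rho-N\Bigr)_+\Bigr|\le C .
\end{equation}
Let $\Xi$ be $\Phi$ or $\Phi+R$, so that $e^\Xi\in W^{k,1}(\R^d)$. The function $e^{-\Xi}(I-\Delta)^{k/2}e^\Xi$ equals $(1-\norm{\nabla\Xi}^2)^{k/2}$ plus terms that each contain a derivative of $\Xi$ of order between $2$ and $k$. Up to errors $C(\eps+1/\rho)$, we have $\norm{\nabla\Xi}\le\mu_*<1$, and these higher derivatives are at most $C_k/\ell$ with $C_k$ independent of $\ell$ and $L$. Since $\ell$ is large and $\eps,1/\rho$ are small, $(I-\Delta)^{k/2}e^\Xi$ is positive. Hence
\[
G_{k/2-\beta-1}*(I-\Delta)^{k/2}e^\Xi
\]
is positive, continuous, and integrable, and its convolution with $\eta_1=G_{\beta+1}$ is $e^\Xi$. Normalize it to obtain $p_N$ for $\Xi=\Phi$ and $q_N$ for $\Xi=\Phi+R$. Barycenters are unaffected by normalization, so \eqref{eq:exact} says that $V_{p_N,q_N}\equiv0$.

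\emph{Step 3: locating the mass.} By \eqref{eq:envelope}, $\eta_1*p_N$ has exponential tails, uniformly in $N$. By \eqref{eq:leak} and \eqref{eq:closed}, $R$ increases by at least $\eps/(2L)$ across each interval $[(n-\frac12)\rho,(n+\frac12)\rho]$. Therefore
\[
(\Phi+R)(r')-(\Phi+R)(r)\ge\frac{\eps(r'-r)}{4L\rho}-C\qquad(0\le r\le r'\le N\rho).
\]
Comparing with the annulus $\{3N\rho/4\le\norm x\le N\rho\}$, we see that $\eta_1*q_N$ gives the ball of radius $N\rho/2$ mass at most $Ce^{-\eps N/(16L)}$. Finally, choose $r_0$ so that $\eta_1$ has mass at least $1/2$ on the ball of radius $r_0$. For any probability measure, the mass of a set is at most twice the mass that its convolution with $\eta_1$ gives to the $r_0$-neighborhood of that set. Both bounds therefore pass to $p_N$ and $q_N$.
\end{proof}

\begin{remark}[Consequences for stability]
The weights $\omega_2,\dots,\omega_m$ may be arbitrarily small. An arbitrarily weak admixture of two coarser temperatures thus destroys the identifiability proved in \cite{leechun}. Moreover, no inequality $W_1(p,q)\le\varpi(\norm{V_{p,q}})$ with $\varpi(0)<\infty$ holds for all $p,q$, whatever norm is used. The number of temperatures enters through the third relation of \eqref{eq:masses}, which needs a switch point $x_3$ to the left of the bump.
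\end{remark}

\section{Identifiability for the Gaussian kernel}

\subsection{Two temperatures and generic weights}

\noindent Now let $\kappa$ be the standard Gaussian density, and put $\nu_j:=\omega_j\tau_j^2$. The score identity \cite{lai,turan} gives
\begin{equation}\label{eq:gauss}
V_{p,q}=\nabla\sum_j\nu_jg_j,\qquad g_j:=\log\frac{\kappa_j*p}{\kappa_j*q}.
\end{equation}
The smoothed densities are entire, and their complex zeros allow us to separate the temperatures.

\begin{theorem}[Multi-temperature Gaussian identifiability]\label{thm:gauss}
Suppose that $m\le2$, or that $\nu_1,\dots,\nu_m$ are linearly independent over $\mathbb Q$. If $p,q$ are Borel probability measures on $\R^d$ and $V_{p,q}$ vanishes on a nonempty open set, then $p=q$. For any given temperatures, this covers almost every choice of weights.
\end{theorem}

\begin{proof}
By real analyticity and \eqref{eq:gauss}, $\sum_j\nu_jg_j$ equals a constant $c$ on $\R^d$. The case $m=1$ falls under the second hypothesis.

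Let $m=2$. Put $c':=c/(\nu_1+\nu_2)$ and $\sigma:=p-e^{c'}q$. Then $(g_1-c')(g_2-c')\le0$, so $(\kappa_1*\sigma)(\kappa_2*\sigma)\le0$. Plancherel's theorem gives $\int\widehat\kappa_1\widehat\kappa_2|\widehat\sigma|^2\le0$. Hence $\sigma=0$, and comparing masses gives $p=q$.

Now let the $\nu_j$ be independent. Fix $x\in\R^d$ and a unit vector $\mathbf e$. The functions $P_j(z):=(\kappa_j*p)(x+z\mathbf e)$ and $Q_j(z):=(\kappa_j*q)(x+z\mathbf e)$ are entire and bounded by $Ce^{|\operatorname{Im}z|^2/(2\tau_j^2)}$. The identity
\[
\sum_j\nu_j\bigl(P_j'/P_j-Q_j'/Q_j\bigr)=0
\]
holds on $\R$, and therefore as an identity of meromorphic functions. Taking residues at any point gives an integer relation among the $\nu_j$, which must be trivial. So $P_j$ and $Q_j$ have the same zeros. By (F5), $g_j$ is at most quadratic on every line, and hence it is a polynomial of degree at most $2$.

Let $\chi_r:=\chi_0(\cdot/r)$ for $r\ge1$, with $\chi_0$ as in Section~\ref{sec:gluing}. Fubini's theorem gives
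\[
\sum_j\nu_j\int\chi_rg_j\,(\kappa_j*p-\kappa_j*q)\,dx
=\int\Bigl[c\chi_r+\sum_j\nu_j\bigl(\kappa_j*(\chi_rg_j)-\chi_rg_j\bigr)\Bigr]d(p-q).
\]
The Hessians of $\chi_rg_j$ are bounded uniformly in $r$. By Taylor's formula the bracket is therefore uniformly bounded, and it converges pointwise to a constant as $r\to\infty$. So the right side tends to $0$. Every integrand on the left is nonnegative. Fatou's lemma gives $\kappa_j*p=\kappa_j*q$, and thus $p=q$.
\end{proof}

\subsection{Exceptional weights}

\noindent The null set of weights excluded in Theorem~\ref{thm:gauss} can contain actual failures.

\begin{proposition}[A resonance of three Gaussian temperatures]\label{prop:resonance}
There are three temperatures, weights with $(\nu_1,\nu_2,\nu_3)=(1,n_2,n_3)\in\mathbb N^3$, and compactly supported probability measures $p\ne q$ on $\R^d$ such that $V_{p,q}\equiv0$.
\end{proposition}

\begin{proof}
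It suffices to treat $d=1$ and to place the measures on a coordinate axis. Write $\mathsf g_t(x):=e^{-x^2/(2t)}$. Define $t_2<t_3$ by $a:=\mathsf g_{t_2}(1)=0.8$ and $b:=\mathsf g_{t_3}(1)=0.9$.

\emph{Step 1: a five-point problem.} Let $X_1,\dots,X_5$ be the points $-H,-1,0,1,H$. For $v\in\R^5$ put
\[
\Gamma_i(v):=v_i+\sum_{j=2,3}n_j\log\sum_l\mathsf g_{t_j}(X_i-X_l)e^{v_l}.
\]
Then $D\Gamma=I+n_2\mathsf P_2+n_3\mathsf P_3$, where $\mathsf P_j$ is the stochastic matrix with rows proportional to $(\mathsf g_{t_j}(X_i-X_l)e^{v_l})_l$.

Give the two outer points mass $e^{v_l}=1$, and the three inner points mass $\eta:=0.85^{H^2}$. Consider $\mathsf P_2+\varkappa\mathsf P_3$ with $\varkappa:=\eta^{-1}b^{H^2-H}$, as $H\to\infty$. The outer block is $(1+\varkappa)(I+o(1))$. The two off-diagonal blocks are $O(\varkappa)$ and $O(\varkappa\eta)$, so the Schur complement differs from the inner block by $O(\varkappa\eta)=o(1)$. In the inner block, $\varkappa\mathsf P_3$ contributes $(\frac12+o(1))b^{-H}(b,1,b)$ to the middle row and $O(b^H)$ to the other two rows. After its rows are multiplied by positive numbers, the Schur complement therefore tends to
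\[
\begin{pmatrix}1&a&a^4\\ b&1&b\\ a^4&a&1\end{pmatrix},
\qquad\text{whose determinant is }(1-a^4)(1+a^4-2ab)<0 .
\]
Fix a large $H$, and then large integers $n_2,n_3$ with $n_3/n_2$ close to $\varkappa$. Then $\det D\Gamma<0$ somewhere.

On the other hand, $\Gamma(v)=v+(n_2+n_3)(\max_lv_l)\mathbf 1+O(1)$. So $\Gamma$ is properly homotopic to the identity and has degree $1$. By Sard's theorem, some regular value has a preimage with negative Jacobian, and it must then have another preimage. We obtain $v^0\ne w$ with $\Gamma(v^0)=\Gamma(w)$ and $D\Gamma(v^0)$ invertible. Since $\Gamma(v+c\mathbf 1)=\Gamma(v)+(1+n_2+n_3)c\mathbf 1$, we have $v^0-w\notin\R\mathbf 1$.

\emph{Step 2: a positive finest temperature.} For small $s>0$ define $t_1$ by $1/t_1=1/s+n_2/t_2+n_3/t_3$. For a nonzero finite measure $r$ on $[-2H,2H]$, put $U_r:=\prod_{j=2,3}(\mathsf g_{t_j}*r)^{n_j}$. A product of Gaussians is a Gaussian centered at the precision-weighted mean of their centers. Expanding the product gives
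\[
\mathsf g_s(\cdot-X_i)\,U_r=c_i(r)\ \mathsf g_{t_1}*\mathcal S_i(r).
\]
Here $\mathcal S_i(r)$ is a probability measure on $[X_i-Cs,X_i+Cs]$, and both $c_i$ and $\mathcal S_i$ are weakly continuous. Evaluating at $X_i$ shows that $c_i(r)=(1+O(s))U_r(X_i)$.

We seek $p=\sum_ie^{v_i}p_i$ and $q=\sum_ie^{w_i}q_i$, with $v$ near $v^0$ and with probability measures $p_i,q_i$ on these intervals, such that
\[
p_i=\mathcal S_i(q),\qquad q_i=\mathcal S_i(p),\qquad e^{v_i}c_i(p)=e^{w_i}c_i(q).
\]
The last condition has the form $v=\Gamma^{-1}(\Gamma(w)+O(s))$, where $\Gamma^{-1}$ is the local inverse near $v^0$. For small $s$, (F4) gives a solution. For this solution,
\[
\frac{\mathsf g_{t_1}*p}{U_q}=\sum_i\frac{e^{v_i}}{c_i(q)}\,\mathsf g_s(\cdot-X_i)=\sum_i\frac{e^{w_i}}{c_i(p)}\,\mathsf g_s(\cdot-X_i)=\frac{\mathsf g_{t_1}*q}{U_p}.
\]
By \eqref{eq:gauss} with $\tau_j^2=t_j$, the normalizations of $p$ and $q$ have zero field. They are distinct because $v-w\notin\R\mathbf 1$.
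\end{proof}

\section{Conclusion}

Identifiability of the drifting field is not preserved when temperatures are added. With three or more Laplace or Mat\'ern temperatures, no choice of fixed positive weights restores it, and a model with exactly zero field can be almost disjoint from the data. Gaussian temperatures can be added safely for almost all weights. The single-temperature comparison of \cite{leechun} favors the Mat\'ern family because its deconvolution is better conditioned. Once three temperatures are used, identifiability points the other way.

We leave open whether two Mat\'ern temperatures identify the data, and whether the failure persists when the weights are recomputed from the current fields. Our examples also extend over a very large number of kernel widths. We do not know how small they can be made, or whether training can be attracted to them.

\appendix
\section{Complete proofs of the planar estimates}

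\noindent We use the notation of Section~\ref{sec:planar}. We fix $j\ge2$ and drop it from $\lambda,\tau,\sigma,\sigma^+,f,f^+$.

\subsection{Proof of Lemma~\ref{lem:plateau}}\label{app:plateau}

Put $v:=\Psi\gamma$ and $D_j:=1-\tau^2(\mu^2+\mu')$. Then
\begin{equation}\label{eq:variations}
(\Psi R)'=\mu\Psi R+v,\qquad (I-\tau^2\partial^2)(\Psi R)=D_j\Psi R-\tau^2(v'+\mu v).
\end{equation}
Differentiating $a_j-x=2\beta\tau^2\,\sigma^+*(\mu\Psi)/\sigma^+*(D_j\Psi)$ in the direction $R$ gives
\begin{multline*}
\Psi T_j\gamma=\alpha_j\,\sigma^+*v+b_j\,\sigma^+*(v'+\mu v)\\
+\frac{2\beta\tau^2\Psi}{u_j^2}\iint_{y<y'}\bigl[D_j(y)\mu(y')-\mu(y)D_j(y')\bigr]\bigl(R(y')-R(y)\bigr)\\
\times\Psi(y)\Psi(y')\,\sigma^+(x-dy)\,\sigma^+(x-dy').
\end{multline*}
The square bracket is at most $C|y-y'|/\ell$ in modulus. Define
\[
M_n(x):=\int\br z^n\frac{\Psi(x-z)}{\Psi(x)}\,\sigma(dz),
\]
so that $u_j/\Psi\asymp M_0\ge c$. We obtain
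\begin{equation}\label{eq:K}
\frac{\Psi(x)}{\Psi(t)}K_j(x,t)=\bigl[\alpha_j(x)+b_j(x)\mu(t)\bigr]f^+(x-t)+b_j(x)(f^+)'(x-t)+Q(x,t),
\end{equation}
where $|Q|\le CI_-I_+/(\ell M_0(x)^2)$ and
\[
I_-:=\int_{y<t}\br{x-y}\frac{\Psi(y)}{\Psi(x)}\,\sigma^+(x-dy),\qquad
I_+:=\int_{y>t}\br{x-y}\frac{\Psi(y)}{\Psi(t)}\,\sigma^+(x-dy).
\]
In Steps 1 and 2 we replace $\phi$ by the mollification of $-\mu_*x_+$, which we call the model profile. For this profile $\Psi$ decreases and $|\mu|$ increases from $0$ to $\mu_*$. Constants above and in these two steps do not depend on $\ell$.

\emph{Step 1: $\vartheta_\ell:=\sup_xM_2/(\ell M_0^2)$ tends to $0$.} For $z\ge0$ let $g(z):=\phi(x-z)-\phi(x)-\lambda z$. By Lemma~\ref{lem:transfer},
\[
M_n\asymp1+\int_0^\infty\br z^{n+\beta-1}e^{g(z)}\,dz,\qquad g'(z)=|\mu(x-z)|-\lambda .
\]
Let $|\mu(x_*)|=\lambda$ and $z_*:=(x-x_*)_+$. The mollifier is positive inside its support, so $\bigl||\mu(y)|-\lambda\bigr|\ge c\min\{|y-x_*|/\ell,1\}$. Thus $g$ increases up to $z_*$ and then decreases, and $|g'|\ge c/\sqrt\ell$ when $|z-z_*|\ge\sqrt\ell$.

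For $z\ge2(z_*+\sqrt\ell)$ we get $g(z)\le g(z/2)-cz/\sqrt\ell$, and so $\br z^2e^{g(z)}\le C\ell e^{g(z/2)}$. Hence $M_2\le C(\ell+z_*^2)M_0$. If $z_*\ge2\sqrt\ell$, integration over $[z_*/2,z_*]$ gives $M_0\ge ce^{cz_*/\sqrt\ell}$. Together these bounds give
\begin{equation}\label{eq:M2}
M_2\le C\ell M_0^{3/2},\qquad M_0(x)\to\infty\quad(x\to\infty).
\end{equation}
Let $\delta:=\ell^{-1/(2\beta+4)}$. If $|\mu(x)|\le\lambda-\delta$, then $g(z)\le-\delta z$ and $M_2\le C\delta^{-\beta-2}=C\sqrt\ell$. Otherwise $g(z)\ge-\delta z-Cz^2/\ell\ge-C$ on $[0,1/\delta]$. Then $M_0\ge c\delta^{-\beta}$, and \eqref{eq:M2} gives $M_2/(\ell M_0^2)\le C\delta^{\beta/2}$. This proves the claim.

\emph{Step 2: the model kernel.} Differentiate under the integral sign, using $\sigma^+\le C\br z\sigma$ and $|\mu(x-z)-\mu(x)|\le C|z|/\ell$. This gives
\[
|(u_j/\Psi)'|\le CM_1/\ell,\qquad |\Psi_j'/\Psi|\le CM_1,\qquad |(\Psi_j'/\Psi)'|\le CM_2/\ell .
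\]
Since $M_1^2\le M_0M_2$, we deduce
\begin{equation}\label{eq:slow}
|\alpha_j'|+|b_j'|+|b_j|/\ell\le C\vartheta_\ell,\qquad \alpha_j+|b_j|\le C\sqrt\ell\,M_0^{-3/4}.
\end{equation}
Also $\mu b_j\ge0$, because $\Psi$ and $\Psi_j$ both decrease.

We always have $I_-\le CM_2$ and $I_+\le C$. One of these bounds improves by a factor $e^{-c|x-t|}$. For $t\ge x$ this is clear for $I_+$. For $t<x$, let $t':=(x+t)/2$ and distinguish two cases.
\begin{itemize}
\item If $|\mu(t')|\ge\lambda/2$, then $\Psi(y)/\Psi(t)\le e^{-\lambda(x-t)/8}$ for $y\ge(t'+x)/2$. The other values of $y$ satisfy $|x-y|\ge(x-t)/4$. So $I_+$ gains the factor.
\item If $|\mu(t')|<\lambda/2$, the shift $y\mapsto y+(x-t)/2$ multiplies the integrand of $I_-$ by at least $ce^{\lambda(x-t)/4}$. So $I_-$ gains the factor.
\end{itemize}
Hence $|Q|\le C\vartheta_\ell e^{-c|x-t|}$.

Next, $|\Theta_j(x)^2-\Theta_j(x)\Theta_j(t)|\le|\Theta_j(x)^2-\Theta_j(t)^2|\le C\vartheta_\ell|x-t|$ by \eqref{eq:slow}. With \eqref{eq:slow} again, it follows that \eqref{eq:K} differs from the square bracket in \eqref{eq:model-kernel} by at most $C\vartheta_\ell e^{-c|x-t|}$, for all $x$ and $t$.

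For $x,t\le\sqrt L$ this is the required estimate. Suppose instead that $x\le\sqrt L<t$. Then $\Theta_j(t)+|b_j(t)|=o(1)$ by \eqref{eq:M2} and \eqref{eq:slow}. Together with the bound on $b_j'$, this shows that the bracket is itself at most $C\vartheta_\ell e^{-c|x-t|}$ for large $L$. Since $W_0(x)/W_0(t)\le\Psi(x)/\Psi(t)$ for the model $\Psi$, the estimate holds here too.

\emph{Step 3: the actual profile.} The actual and model profiles agree on $(-\infty,z_1-\ell]$, where $z_1\ge L/4$. For $x\le\sqrt L$, both satisfy
\[
\phi(y)-\phi(x)\le\lambda_m|y-x|/2+O(\sqrt L).
\]
Passing from one profile to the other therefore changes $\mathcal I[\phi](x)$ and its derivative by $O(e^{-cL})$, and both quantities have size $e^{O(\sqrt L)}$.

By \eqref{eq:structure}, $K_j(x,t)$ is a finite sum of products of two factors. The first is a partial derivative of $\mathsf F$, whose denominators are bounded below. The second is one of the integrals in \eqref{eq:structure}, restricted to the points $x-z$ lying beyond $t$ as seen from $x$. Consequently $\alpha_j,b_j,b_j'$ change by $O(e^{-cL})$, and $K_j(x,t)$ changes by $O(e^{-cL})e^{-c|x-t|}$. These errors are negligible, since $1\le W_0\le e^{\sqrt L}$.

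The right component of $S$ is treated by reflection, using $\phi\le H_2$. Choosing $\ell$ with $C\vartheta_\ell<\vartheta/2$ for every $j$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:trench}}\label{app:trench}

Constants may now depend on $\ell$. For $x\in J$ consider the probability measure
\[
\Pi_x(dy):=u_1(y)\,\sigma(x-dy)/u_j(x).
\]
By \eqref{eq:transfer}, $a_j(x)=\int a_1\,d\Pi_x$, and $|a_1(y)-y|\le C$. The points $z_1,z_2$ cut the line into intervals $I_0,I_1,I_2$ with $y_i\in I_i$. Put
\[
\pi_i(x):=\Pi_x(I_i),\qquad \mathsf m_i(x):=e^{H_i}\br{x-y_i}^{\beta-1}e^{-\lambda|x-y_i|}.
\]

\emph{Step 1: concentration near three points.} On $I_i\cap[0,L]$ we have $u_1(y)\asymp e^{H_i-\mu_*|y-y_i|}$, where $\mu_*>\lambda$. On $I_i\setminus[0,L]$ we have $u_1\asymp e^{H_i}$ and $|x-y|=|x-y_i|+|y-y_i|$. Lemma~\ref{lem:transfer} therefore gives
\begin{equation}\label{eq:concentration}
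\pi_i\asymp\frac{\mathsf m_i}{\mathsf m_0+\mathsf m_1+\mathsf m_2},\qquad
\Pi_x(dy)\le C\pi_i(x)e^{-c|y-y_i|}\bigl(dy+\delta_x(dy)\bigr)\quad\text{on }I_i .
\end{equation}
The choice of the heights $H_i$ gives
\begin{equation}\label{eq:ratios}
\begin{aligned}
\frac{\mathsf m_2}{\mathsf m_0}&=\Bigl(\frac{\br{L-x}}{\br x}\Bigr)^{\beta-1}e^{2\lambda(x-x_j)},\\
\frac{\mathsf m_1}{\mathsf m_0}&=\frac\theta{L^2}\Bigl(\frac{\br{x-y_1}}{\br x}\Bigr)^{\beta-1}e^{-(\lambda_2-\lambda)y_1-2\lambda(y_1-x)_+}.
\end{aligned}
\end{equation}
Since $\beta>1/2$, the second formula implies
\begin{equation}\label{eq:pi1}
\sup_J\frac{\pi_1}{\pi_0}+\norm{\pi_1}_{L^2(J)}+\int_{\sqrt L}^{y_1}\pi_1=O(L^{-3/2}).
\end{equation}
Hence $\Psi/u_j\le C\Pi_x(\{x\})=O(L^{-3/2})$ on $J$. From $|u_1'|\le Cu_1$ and $|(u_1a_1)'|\le C\br yu_1$ we get $|u_j'|\le Cu_j$ and $|a_j|+|a_j'|\le CL$ on $J$. Since $b_j=\tau^2(a_j-x)\Psi/u_j$, the first assertion of the lemma follows.

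\emph{Step 2: the two feedback terms.} Differentiate $a_j=\sigma*(yu_1+2\beta\Psi')/\sigma*u_1$ in the direction $R$, using \eqref{eq:variations} for the finest temperature. This gives
\[
T_j\gamma(x)=\Cov_{\Pi_x}(a_1,R)+\frac1{u_j(x)}\int\bigl[2\beta v(y)-(y-a_j(x))(v'+\mu v)(y)\bigr]\sigma(x-dy).
\]
The atom of $\sigma$ produces the term $\zeta_jb_j\gamma'$. In the absolutely continuous part, integrate $v'$ by parts and use $|f'|\le Cf$. In the covariance, replace $R$ on $I_i$ by $R(y_i)$. With $F_{i,j}(x):=\Cov_{\Pi_x}(a_1,\mathbf 1_{I_i})$, we find
\begin{align*}
\bigl|T_j\gamma-\zeta_jb_j\gamma'&-\Lambda_1(\gamma)F_{1,j}-\Lambda_2(\gamma)F_{2,j}\bigr|(x)\\
&\le C\sum_i\int_{I_i}(L+|y|)\bigl(|\gamma(y)|+|R(y)-R(y_i)|\bigr)\,\Pi_x(dy)\\
&\le CL\sum_i\pi_i(x)Z_i+O(L^{-1/2})|\gamma(x)|.
\end{align*}
The last line uses \eqref{eq:concentration}, with $Z_i:=\int e^{-c|y-y_i|/2}|\gamma(y)|\,dy$.

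Within $\sqrt L/2$ of $y_0$ and $y_2$ we have $W\ge ce^{\mu_*\sqrt L/2}$, and within $cL$ of $y_1$ we have $W\ge c\sqrt L$. Everywhere $W\ge e^{-|y|/L}$. By the Cauchy--Schwarz inequality,
\[
Z_0+Z_2\le Ce^{-c\sqrt L}\norm{W\gamma}_{L^2},\qquad Z_1\le CL^{-1/2}\norm{W\gamma}_{L^2}.
\]
Since $h\le C\sqrt L$ on $J$, \eqref{eq:pi1} yields the bound on $E\gamma$, with
\[
F_1:=\sum_{j\ge2}\omega_jF_{1,j},\qquad F_2:=L^{-1}\sum_{j\ge2}\omega_jF_{2,j}.
\]

\emph{Step 3: their sizes.} By \eqref{eq:concentration}, the conditional mean of $a_1$ on $I_i$ is within $C$ of $y_i$. Thus
\[
F_{i,j}=\sum_{l\ne i}\pi_i\pi_l\,(y_i-y_l+O(1)).
\]
By \eqref{eq:pi1}, $F_{2,j}\asymp L\pi_0\pi_2$. By \eqref{eq:ratios}, $\pi_0\pi_2\le Ce^{-c|x-x_j|}$ on $J$, and $\pi_0\pi_2\ge c$ for $|x-x_j|\le1$. This gives $\norm{hF_2}_{L^2}=O(1)$. Since $x_3<y_1$, it also gives the last two relations of \eqref{eq:masses}.

Next, $|F_{1,j}|\le CL\pi_1$, so \eqref{eq:pi1} gives $\norm{hF_1}_{L^2}=O(1)$ and $\int_0^{y_1}F_1=o(1)$. For $j\ge3$, $F_{1,j}$ is exponentially small by \eqref{eq:ratios}. For $j=2$, the term with $l=2$ has integral $O(L^{-1/2})$, because $\pi_1\pi_2=O(L^{-3/2})\pi_0\pi_2$. Finally, $\pi_0\asymp1$ on $(y_1,x_2)$. The integral of the term with $l=0$ is therefore comparable to
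\[
L\cdot\frac\theta{L^2}\int_{y_1}^{x_2}\Bigl(\frac{\br{x-y_1}}L\Bigr)^{\beta-1}dx\asymp\theta ;
\]
extending the range to $(y_1,L)$ changes only the constant.

The functions $F_1,F_2$ depend continuously on $\theta$ in $L^2(J)$. One cutoff and one mollifier therefore approximate them within $L^{-3}$ in $L^2$ by functions in $C_c^\infty(J)$, uniformly in $\theta$. Since $|\Lambda_i(\gamma)|\le\sqrt L\,\norm{W\gamma}_{L^2}$, this replacement preserves all the estimates. \qed

\end{document}
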